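# COVERAGE AND LOSS UNDER MINIMAX MULTIPLE SHRINKAGE

Claude

*Autonomous unpublished manuscript*

The multiple shrinkage Stein estimator of a $p$-variate normal mean with known variance is minimax for any number $K$ of targets. This article asks whether that protection extends to the loss itself, and to the usual confidence ball recentered at the estimator. As $p\to\infty$, the ball keeps its level, uniformly over the targets, if $\log K=o(\sqrt p)$. If $\log K/\sqrt p\to\infty$, there are point targets and weights for which its limiting coverage is at most $0.85$ times the nominal level, although the coverage stays bounded away from zero for all $K$. For point targets the loss is at most $p\min(K^{2/p},2)+O_P(\sqrt p)$, and the excess of this bound over $p$ is sharp to first order when $\log K/\sqrt p\to\infty$. Averaging the shrinkage over normal perturbations of variance $t\le1$ preserves exact minimaxity. It restores the asymptotic level for all targets if $t\sqrt p/\log p\to\infty$, but fails to do so at levels above $0.85$ if $t\sqrt p\to0$.

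*Key words and phrases.* Confidence set, Poisson–Dirichlet distribution, relevance function, Stein estimator, superharmonic function.

**1. Introduction.** Let $Y\sim N_p(\theta,I)$ with $p\ge3$, and write $Z=Y-\theta$. Under squared-error loss, an estimator of $\theta$ is minimax when its risk never exceeds $E\|Z\|^2=p$.

George (1986) showed how to shrink towards several targets at once while remaining minimax. Let $V_1,\dots,V_K$ be affine subspaces of codimensions $q_k\ge3$, with projections $P_k$. Put $a_k=q_k-2$, $s_k=\|Y-P_kY\|^2$ and

$$m_k(Y)=\begin{cases}e^{-s_k/2},&s_k<a_k,\\ (a_k/es_k)^{a_k/2},&s_k\ge a_k,\end{cases}\qquad g_k=\nabla\log m_k=\Big[1\wedge\frac{a_k}{s_k}\Big](P_kY-Y).\tag{1.1}$$

Then $Y+g_k$ is the positive-part Stein estimator with target $V_k$. Given positive weights $w_k$ summing to one, the multiple shrinkage Stein estimator is

$$\delta_*=Y+g,\qquad g=\nabla\log m=\sum_k\rho_kg_k,\qquad m=\sum_kw_km_k,\tag{1.2}$$

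where the $\rho_k=w_km_k/m$ are the relevance functions. Since $m$ is superharmonic, $\delta_*$ is minimax however many targets are used and however poorly they are chosen.

That guarantee concerns only the mean of the loss. We study its distribution, through

$$L=\|\delta_*-\theta\|^2,\qquad X=L-\|Z\|^2=2Z'g+\|g\|^2.\tag{1.3}$$

For a single Stein estimator, the recentered ball $\{\theta:L\le c\}$ improves on the usual ball for a range of shrinkage constants [Hwang and Casella (1982)]. Here $c$ is the upper $\alpha$ point of $\chi^2_p$. Does a guarantee of this kind also survive any number of poor targets?

It does not. Let $\Gamma_p(K,\alpha)$ be the infimum of $P_\theta(L\le c)$ over $\theta$ and over all estimators (1.2) with at most $K$ targets. For fixed $\alpha\in(0,1)$ we prove that

$$\begin{aligned}\liminf_p\Gamma_p(K,\alpha)&\ge1-\alpha&&\text{if }\log K=o(\sqrt p),\\ 0<\liminf_p\Gamma_p(K,\alpha)\le\limsup_p\Gamma_p(K,\alpha)&\le0.85(1-\alpha)&&\text{if }\log K/\sqrt p\to\infty.\end{aligned}\tag{1.4}$$

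For example, a nominal 95% ball can cover with probability below 81%.

We also find how far the estimator can miss. With $K$ point targets and $\log K/\sqrt p\to\infty$, the squared radius needed for coverage tending to one is $p+(1+o(1))\Delta_K$, where

$$\Delta_K=p\{\min(K^{2/p},2)-1\}.\tag{1.5}$$

For $K\le2^{p/2}$, raising the squared radius from $p$ to $p+\Delta_K$ multiplies the volume by exactly $K$. Beyond that point, further targets cannot enlarge the required radius to first order.

Confidence sets centered at single-target estimators have been studied extensively [see Beran (1995), Samworth (2005) and the survey of Casella and Hwang (2012)]. The work on multiple shrinkage known to us concerns risk, most recently that of Bhagwat, Strawderman and George (2026). The closest precedent for our negative result is in aggregation. There, exponential weights have optimal expected loss [Leung and Barron (2006)] but can have suboptimal deviations from the best candidate [Audibert (2007), Dai, Rigollet and Zhang (2012)]. Our comparison is with the unshrunk observation, which $\delta_*$ dominates in risk at every $\theta$. The mechanism behind our examples is that of the random energy model [Derrida (1981), Ruelle (1987)], which Biroli and Mézard (2024) have found in kernel density estimation.

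Section 2 bounds the loss for arbitrary targets. Section 3 obtains its limit law for targets scattered on a sphere, and deduces the sharpness of (1.5) and the undercoverage in (1.4). Section 4 proposes a smoothed estimator which is minimax and recovers the nominal level. Section 5 lists what is left open.

**2. Bounds on the loss for arbitrary targets.** In the proofs we translate so that $\theta=0$. All $O_P$ terms in this section are uniform in $\theta$, the targets and the weights.

LEMMA 1. *The function $g$ is Lipschitz, $\|g\|^2\le p-2$, and almost everywhere*

$$\operatorname{div}g+\|g\|^2\le0,\qquad I+\nabla g\ \text{is symmetric and nonnegative definite}.\tag{2.1}$$

PROOF. By (1.1), $\|g_k\|^2\le a_k$, and $\nabla g_k$ is symmetric with eigenvalues in $[-1,1]$. Also

$$\nabla g=\sum_k\rho_k\nabla g_k+\sum_k\rho_k(g_k-g)(g_k-g)'.$$

This gives everything except the first inequality in (2.1). The left side of that inequality is $\nabla^2m/m$, and each $m_k$ is superharmonic [George (1986), (3.8)]. □

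*2.1. Bounds which count the targets.* The first result uses only the fact that $\delta_*$ is a convex combination of Stein estimators.

THEOREM 1. (i) *For any $K$ targets and $x>0$, $P(X>x)\le2Ke^{-x/216}$.*

(ii) *If all targets are points and $a=p-2$, then with probability at least $1-\eta$,*

$$L\le(\|Z\|^2-a)_++a(K/\eta)^{2/a}.$$

PROOF. By convexity, $X\le\max_kX_k$, where $X_k=2Z'g_k+\|g_k\|^2$. Fix $k$ and write $a,s$ for $a_k,s_k$. The point of $V_k$ nearest the origin is $de$, where $d\ge0$ and $e$ is a unit vector normal to $V_k$. The component of $Z$ normal to $V_k$ is $ne+z$ with $z\perp e$. Here $n\sim N(0,1)$ and $h^2=\|z\|^2\sim\chi^2_{a+1}$.

Put $u=d-n$ and $b=1\wedge(a/s)$. Then $s=u^2+h^2$ and $bs\le a$, so

$$X_k=2b(nu-h^2)+b^2s\le b(2nu-2h^2+a).\tag{2.2}$$

If $h^2\ge3a/4$, the bound $2nu\le\frac23h^2+\frac32n^2u^2/h^2$ gives $X_k\le2n^2$. In every case, $X_k\le n^2+b^2u^2+a\le n^2+2a$.

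Hence $X_k>x$ requires either $n^2>x/2$, or both $h^2<3a/4$ and $a>x/4$. We have $P(n^2>x/2)\le e^{-x/4}$, and Chernoff's bound gives $P(h^2<3a/4)\le e^{-a/54}$. A union bound proves (i).

For a point target, $\|Z\|^2=n^2+h^2$. Inserting $2nu\le h^2+n^2u^2/h^2$ in (2.2) gives

$$X_k\le b\,(n^2s/h^2+a-\|Z\|^2)\le an^2/h^2+(a-\|Z\|^2)_+.$$

Thus $\|Z\|^2+X_k\le(\|Z\|^2-a)_++a\|Z\|^2/h^2$. Dropping one more coordinate from $h^2$ leaves a Beta$(a/2,1)$ ratio, so

$$P(h^2/\|Z\|^2\le v)\le v^{a/2},\qquad0\le v\le1.\tag{2.3}$$

Take $v=(\eta/K)^{2/a}$ and sum over $k$. □

COROLLARY 1. *For a universal constant $C$, $\ \Gamma_p(K,\alpha)\ge1-\alpha-C\log(Kp)/\sqrt p$.*

PROOF. Take $x=216\log(Kp)$ in (i), and use the fact that the $\chi^2_p$ density is $O(p^{-1/2})$. □

*2.2. A bound for any number of targets.* Theorem 1 deteriorates without limit as $K$ grows. The particular form of the relevance functions prevents the loss from doing the same.

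LEMMA 2. *For every $\lambda>1$, $\ E\{m(\theta+\lambda Z)/m(\theta+Z)\}^{1/2}\le1$.*

PROOF. Let $Z$ and $Z^*$ be jointly normal standard vectors with cross-covariance $I/\lambda$. Given $Z$, the vector $\lambda Z^*$ is $N_p(Z,(\lambda^2-1)I)$. Superharmonicity therefore gives $E[m(\lambda Z^*)/m(Z)]\le1$, and the same holds with $Z$ and $Z^*$ interchanged.

Let $\psi(y)=\{m(\lambda y)/m(y)\}^{1/2}$. By Cauchy–Schwarz,

$$E\psi(Z)\psi(Z^*)=E\Big\{\frac{m(\lambda Z^*)}{m(Z)}\cdot\frac{m(\lambda Z)}{m(Z^*)}\Big\}^{1/2}\le1.$$

Because their correlation is positive, $Z$ and $Z^*$ can be represented as conditionally i.i.d. given a common normal component. The left side is thus at least $(E\psi(Z))^2$. □

THEOREM 2. *For any targets and weights, with probability at least $1-\eta$,*

$$L\le\|Z\|^2+\|\delta_*-Y\|^2+2(\|Z\|^2+p)\sqrt{\log(1/\eta)/p}.$$

PROOF. By (2.1), $\log m(y)+\|y\|^2/2$ is convex. So for $\nu>0$,

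$$\log m((1+\nu)Z)-\log m(Z)\ge\nu Z'g-\nu^2\|Z\|^2/2.$$

By Lemma 2 and Markov's inequality, $Z'g\le\nu\|Z\|^2/2+(2/\nu)\log(1/\eta)$ with probability at least $1-\eta$. Take $\nu=2\sqrt{\log(1/\eta)/p}$ and use (1.3). □

Since $\|\delta_*-Y\|^2\le p-2$, Theorems 1(ii) and 2 combine as follows.

COROLLARY 2. *For any targets, $L\le2p+O_P(\sqrt p)$. For at most $K$ point targets, $L\le p+\Delta_K+O_P(\sqrt p)$.*

*2.3. The median of the excess loss.* Minimaxity says that $EX\le0$. By itself this would allow $X$ to be large with probability near one, offset by rare large gains. The next theorem rules this out. Its proof uses convexity along rays to control the fluctuations of $Z'g$, an idea familiar from spin glasses [Ghirlanda and Guerra (1998)].

Let $P_\sigma$ and $E_\sigma$ refer to $Z\sim N_p(0,\sigma^2I)$, with the estimator unchanged.

THEOREM 3. *For any targets and weights, $\frac12\le\sigma^2\le1$ and $x>0$,*

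$$P_\sigma(X>x\sqrt p)\le\frac1{2\sigma^2}+\frac5{\sqrt x}.$$

PROOF. We may assume $x\ge8$. Put $\kappa=\sigma^{-2}$, $\varepsilon=x^{-1/2}$ and $b=x\sqrt p/2$. Define the following functions of $y$:

$$A=-y'g,\quad Q=\|g\|^2,\quad M=I+\nabla g,\quad J=1\{A>0\},\quad\omega=(b+A_++\varepsilon Q)^{-1}.$$

Then $X=Q-2A$. Stein's identity gives $E_\sigma\operatorname{div}(\omega g)=-\kappa E_\sigma\omega A$. Together with (2.1), this yields

$$E_\sigma[\omega(Q-\kappa A)]\le E_\sigma[g'\nabla\omega].\tag{2.4}$$

Almost everywhere, $\nabla A=-g-(M-I)y$ and $\nabla Q=2(M-I)g$. Hence

$$g'\nabla\omega=\omega^2\{J(Q+A)+2\varepsilon Q+Jg'My-2\varepsilon g'Mg\}.$$

Since $M$ is nonnegative definite, $g'My\le2\varepsilon g'Mg+y'My/(8\varepsilon)$. With $F=(b+A_+)^{-1}\ge\omega$, we obtain

$$g'\nabla\omega\le\frac2{\varepsilon b}+\frac{JF^2\,y'My}{8\varepsilon}.$$

The last numerator is nearly a radial derivative:

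$$JF^2y'My=y'\nabla F+JF^2(A+\|y\|^2)\le y'\nabla F+\frac1b+\frac{\|y\|^2}{b^2}.$$

By Stein's identity again, and because $0\le F\le1/b$,

$$E_\sigma[y'\nabla F]=E_\sigma[F(\kappa\|y\|^2-p)]\le\frac{\sqrt{p/2}}b.$$

The right side of (2.4) is therefore at most

$$\frac2{\varepsilon b}+\frac1{8\varepsilon}\Big(\frac{\sqrt{p/2}+1}b+\frac p{b^2}\Big)\le\frac3{\varepsilon x}=3\varepsilon.$$

Now let $T=\omega(Q-\kappa A)$, so that $T\ge-\kappa$ everywhere. Suppose $X>2b$. If $A\ge0$, then $A+b<Q/2$ and $T\ge(2-\kappa)/(1+2\varepsilon)$. If $A<0$, then $b+\varepsilon Q\le Q+|A|$ and $T\ge1$.

In both cases $T+\kappa\ge2/(1+2\varepsilon)$. Markov's inequality for $T+\kappa$ gives

$$P_\sigma(X>2b)\le\tfrac12(1+2\varepsilon)(\kappa+3\varepsilon)\le\tfrac12\kappa+5\varepsilon.\qquad\square$$

COROLLARY 3. *Let $\Gamma(\alpha)=\liminf_p\inf_K\Gamma_p(K,\alpha)$. Then $\Gamma(\alpha)>0$ for every $\alpha\in(0,1)$, and $\lim_{\alpha\downarrow0}\Gamma(\alpha)\ge\frac12$.*

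PROOF. Write $z=\Phi^{-1}(1-\alpha)$. Theorem 3 with $\sigma=1$ gives $\Gamma(\alpha)\ge\Phi(z-x/\sqrt2)-\frac12-5/\sqrt x$. Letting $z\to\infty$ and then $x\to\infty$ proves the second claim.

For the first, take $x=2500$ and $\sigma^2=1-\ell/\sqrt p$, where $\ell>0$ satisfies $\Phi(z+(\ell-x)/\sqrt2)\ge0.9$. Then $P_\sigma(L\le c)\ge0.3-o(1)$, uniformly. By Cauchy–Schwarz,

$$P_\sigma(L\le c)^2\le P_1(L\le c)\,E_1(dP_\sigma/dP_1)^2.$$

The last factor equals $(1-\ell^2/p)^{-p/2}$, which tends to $e^{\ell^2/2}$. □

**3. Targets scattered on a sphere.** We now place many point targets at a common distance from $\theta$, so that none of them is a good guess. The few that happen to lie nearest the direction of $Z$ then take almost all of the relevance.

For $0<\gamma<1$, take a Poisson process on $(0,\infty)$ with intensity $\gamma x^{-\gamma-1}dx$, and divide its points by their sum. The resulting weights $(\pi_j)$ have the Poisson–Dirichlet distribution, and for $h\ge0$ they satisfy

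$$E\sum_jh(\pi_j)=\frac{\sin\pi\gamma}{\pi}\int_0^1h(u)u^{-\gamma-1}(1-u)^{\gamma-1}du$$

[Pitman and Yor (1997)]. Put $U_\gamma=\sum_j\pi_j^2$. Then $EU_\gamma=1-\gamma$. At most one weight can exceed $\frac12$, so

$$P(U_\gamma>x^2)\ge P(\max_j\pi_j>x)=\frac{\sin\pi\gamma}{\pi\gamma}\Big(\frac{1-x}x\Big)^\gamma,\qquad\tfrac12\le x<1.\tag{3.1}$$

*3.1. The limit law of the loss.* Fix $0<\lambda<1$ and $0\le\tau_0<\sqrt{\lambda/2}$. As $p\to\infty$, possibly along a subsequence, let $N=N_p$ satisfy

$$\log N/\sqrt p\to\infty,\qquad N^{-2/p}\to1-\tau_0^2.$$

Let $u$ be one coordinate of a uniform unit vector in $R^p$. Its density is $\varphi(u)\propto(1-u^2)^{(p-3)/2}$. Define $\tau=\tau_p$ by $NP(u>\tau)=1$.

Draw $N$ targets uniformly from the sphere of radius $d=\lambda\sqrt p/\tau$ about $\theta$, independently of each other and of $Z$. Give them equal weights, and set

$$\Sigma=\lambda^2+\tau_0^2(1-2\lambda),\qquad\gamma=\frac\Sigma{\lambda(1-\tau_0^2)},\qquad\mu=\frac{1-\lambda}\Sigma.$$

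Note that $\Sigma>\tau_0^2$. Also $\gamma<1$, because $\lambda(1-\tau_0^2)-\Sigma=(1-\lambda)(\lambda-\tau_0^2)$.

THEOREM 4. *In this setting $\tau^2\sim1-N^{-2/p}$, and*

$$\frac{Z'g}{p\tau^2}\to-\mu\ \text{ in probability},\qquad\frac{\|g\|^2}{p\tau^2}\Rightarrow G=\frac{\lambda^2(1-\tau_0^2)U_\gamma+\tau_0^2(1-\lambda)^2}{\Sigma^2}.$$

*Hence $X/(p\tau^2)\Rightarrow G-2\mu$. These limits also hold conditionally on $Z$, along any sequence with $\|Z\|=\sqrt p+O(1)$.*

PROOF. It suffices to prove the conditional statement. Put $R=\|Z\|$ and $a=p-2$. Let $u_j$ be the cosine of the angle between $Z$ and the $j$th target. The $u_j$ are i.i.d. with density $\varphi$.

*The largest cosines.* Since $N\to\infty$, we have $\sqrt p\,\tau\to\infty$. By (2.3), $1-\tau^2\ge N^{-2/a}$, so $\tau$ is bounded away from one. Put

$$\beta=\frac{p\tau}{1-\tau^2},\qquad\xi_j=\beta(u_j-\tau).$$

Near $\tau$ we have $(\log\varphi)'\sim-\beta$ and $(\log\varphi)''=O(p)=o(\beta^2)$. Thus $\varphi(\tau+\xi/\beta)/\varphi(\tau)\to e^{-\xi}$ locally uniformly. Log-concavity supplies an integrable bound on $\xi\ge0$, so the definition of $\tau$ gives $N\varphi(\tau)/\beta\to1$.

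It follows that, on every half-line $[-B,\infty)$, the points $\xi_j$ converge to a Poisson process with intensity $e^{-\xi}d\xi$. It also follows that

$$\log N=-\tfrac p2\log(1-\tau^2)+O(\log p).$$

Hence $\tau^2\sim1-N^{-2/p}$, $\tau\to\tau_0$ and $\tau^2\sqrt p\to\infty$. By symmetry, $\max_j|u_j|\le2\tau$ with probability tending to one.

*The relevance functions.* The squared distance from $Y$ to the $j$th target is $s(u_j)$, where $s(u)=d^2+R^2-2dRu$. We have

$$\frac{\tau^2s(\tau)}p\to\Sigma,\qquad\frac{s(\tau+\xi/\beta)}{s(\tau)}=1-\frac{2\xi(1+o(1))}{p\gamma}.$$

Since $\Sigma>\tau_0^2$, all $s(u_j)$ exceed $a$ with probability tending to one. On that event $\rho_j=x_j/S$, where

$$x_j=\{s(u_j)/s(\tau)\}^{-a/2},\qquad S=\sum_jx_j.$$

Uniformly over bounded $\xi_j$, we have $x_j=\exp(\xi_j/\gamma+o(1))$.

To dispose of the remaining targets, let $H=\log\varphi-\frac a2\log s$. For $u\le0$, $H'(u)\ge adR/s(u)$. For $0\le u\le\tau$ and large $p$,

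$$H'(u)\ge a\Big\{\frac{dR}{s(u)}-\frac u{1-u^2}\Big\}=\frac{a(d-Ru)(R-du)}{s(u)(1-u^2)}\ge\frac{1-\lambda}4\cdot\frac{adR}{s(u)}.$$

Since $s(u)\le(d+R)^2=O(p/\tau^2)$, there is a constant $c_1>0$ with $H'\ge c_1\beta$ on $(-1,\tau]$. Therefore

$$E\sum_jx_j1\{\xi_j<-B\}\le N\varphi(\tau)\int_{B/\beta}^\infty e^{-c_1\beta v}dv=O(e^{-c_1B}).\tag{3.2}$$

The image of the limiting Poisson process under $\xi\mapsto e^{\xi/\gamma}$ has intensity $\gamma x^{-\gamma-1}dx$. Let $p\to\infty$ and then $B\to\infty$. By (3.2), the targets with $\xi_j<-B$ carry negligible relevance, $S$ converges in law to a finite positive variable, and $\sum_j\rho_j^2\Rightarrow U_\gamma$.

*The shrinkage vector.* Write $g_j=r_jZ/R+l_je_j$, where

$$r_j=\frac{a(du_j-R)}{s(u_j)},\qquad l_j=\frac{ad\sqrt{1-u_j^2}}{s(u_j)}.$$

The $e_j$ are i.i.d. uniform unit vectors orthogonal to $Z$, and they are independent of the $u_j$.

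With probability tending to one, $r_j=O(\tau^2\sqrt p)$ and $l_j=O(\tau\sqrt p)$ for all $j$. For bounded $\xi_j$,

$$r_j\sim-\mu\tau^2\sqrt p,\qquad l_j^2\sim p\tau^2\lambda^2(1-\tau_0^2)/\Sigma^2.$$

This gives the limit of $Z'g=R\sum_j\rho_jr_j$.

Finally, $\|g\|^2=(\sum_j\rho_jr_j)^2+\|\sum_j\rho_jl_je_j\|^2$. Given the $u_j$, the second term has mean $\sum_j\rho_j^2l_j^2$, and its variance is at most $2/(p-1)$ times the squared mean. The limit of $\|g\|^2$ follows. □

A short calculation gives $EG=\mu$. The limit $G-2EG$ thus has negative mean, as minimaxity demands, but it is not concentrated.

The theorem also bears on George's unbiased estimate of risk reduction,

$$D\delta_*=\|g\|^2-2\nabla^2m/m.$$

With probability tending to one, $m$ is harmonic at $Y$, so that $D\delta_*=\|g\|^2$. Consequently

$$X=D\delta_*-2\mu p\tau^2+o_P(p\tau^2).$$

In this example, the samples which report the largest risk reduction are those with the largest actual loss.

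*3.2. The loss bound is sharp.* The probabilities in Theorem 4 are averages over the targets. Some fixed configuration therefore does at least as badly as the average.

THEOREM 5. *Suppose $\log K/\sqrt p\to\infty$ and $0<\varepsilon<1$. With suprema taken over $\theta$ and over estimators* (1.2) *with at most $K$ point targets,*

$$\lim_p\sup P_\theta\{L>p+(1+\varepsilon)\Delta_K\}=0,\qquad\liminf_p\sup P_\theta\{L>p+(1-\varepsilon)\Delta_K\}>0.$$

PROOF. Since $\Delta_K/\sqrt p\to\infty$, the first claim follows from Corollary 2.

For the second, it is enough to show that every subsequence has a further subsequence along which the lower limit is positive. Put $N=\min(K,\lfloor(2-\varepsilon/2)^{p/2}\rfloor)$, so that $\Delta_N\ge(1-\varepsilon/2-o(1))\Delta_K$. Pass to a subsequence on which $N^{-2/p}\to1-\tau_0^2$. Then $\tau_0^2<\frac12$ and $\Delta_N\sim p\tau^2/(1-\tau_0^2)$.

For $2\tau_0^2<\lambda<1$, Theorem 4 gives

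$$(L-p)/\Delta_N\Rightarrow(1-\tau_0^2)(G-2\mu).$$

This limit is an affine function of $U_\gamma$. As $\lambda\uparrow1$, its slope tends to one and its intercept tends to zero. By (3.1), $\lambda$ can be fixed so that the limit exceeds $1-\varepsilon/2$ with positive probability. Since $(1-\varepsilon/2)^2>1-\varepsilon$, the claim follows. □

*3.3. Undercoverage at every level.* Take $\tau_0=0$ and $\lambda=\frac34$. Then $\gamma=\frac34$ and $G-2\mu=\frac{16}9(U_{3/4}-\frac12)$. By (3.1),

$$P(G>2\mu)\ge\frac{2\sqrt2}{3\pi}(\sqrt2-1)^{3/4}>0.15.\tag{3.3}$$

Because $p\tau^2/\sqrt p\to\infty$, the recentered ball misses with at least this limiting probability, whatever its nominal level.

In this example the shrinkage also rescues many samples for which the usual ball misses. One additional target removes those gains.

THEOREM 6. *If $\log K/\sqrt p\to\infty$, then $\limsup_p\Gamma_p(K,\alpha)\le0.85(1-\alpha)$ for every $\alpha\in(0,1)$. Point targets suffice.*

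PROOF. Choose $N<K$ with $\log N/\sqrt p\to\infty$ and $\log N=o(p)$, and use the targets just described. Write

$$\Psi(R)=(d^2+R^2-2dR\tau)^{-a/2}.$$

With probability tending to one, $m(Y)$ equals $\Psi(R)S$ up to a fixed factor. On the same scale, add the constant $\Psi(\sqrt c)$ to $m$.

The resulting estimator is a pointwise limit of estimators (1.2) with $N+1$ point targets. To see this, send one further target to infinity, and choose its weight so that its term in $m$ tends to the constant. By Fatou's lemma, it suffices to bound the probability of $\{L>c\}$ from below for the limiting estimator.

On the same event, its shrinkage vector is $\rho g$, where

$$\rho=\frac{\Psi(R)S}{\Psi(R)S+\Psi(\sqrt c)}.$$

Put $\Omega=\tau^2\sqrt p$, which tends to infinity. Uniformly for $R=\sqrt p+O(1)$,

$$(\log\Psi)'(R)=-\frac{a(R-d\tau)}{s(\tau)}\sim-\mu\Omega.$$

Fix $\varepsilon>0$, and recall that $\sqrt c=\sqrt p+O(1)$.

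If $R\le\sqrt c-\varepsilon$, then $\rho\to1$ in probability, and the excess loss divided by $p\tau^2$ has the same limit as before. Since $c-R^2=o(p\tau^2)$, the ball misses with limiting probability at least that in (3.3).

If $R\ge\sqrt c+\varepsilon$, then $\rho=O_P(e^{-\mu\varepsilon\Omega/2})$. The excess loss is then $O_P(\sqrt p\,\Omega e^{-\mu\varepsilon\Omega/2})=o_P(\sqrt p)$. Since $R^2-c\ge2\varepsilon\sqrt c$, the ball misses with probability tending to one.

Now $R-\sqrt p$ has a continuous limit law, and $P(R\le\sqrt c)=1-\alpha$. Letting $\varepsilon\downarrow0$ bounds the lower limit of the miss probability below by $\alpha+0.15(1-\alpha)$. □

Corollaries 1 and 3 and Theorem 6 together establish (1.4).

**4. A smoothed multiple shrinkage estimator.** The failure in Section 3 comes from relevance functions which change abruptly with $Y$. This suggests bootstrap smoothing, as used after model selection by Efron (2014). For $0<t\le1$ and an independent $\zeta\sim N_p(0,I)$, define

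$$\bar\delta=Y+\bar g(Y),\qquad\bar g(y)=E\,g(y+\sqrt t\,\zeta).\tag{4.1}$$

Let $\bar X=\|\bar\delta-\theta\|^2-\|Z\|^2$.

We use the second-order Stein inequality [Stein (1981), Bellec and Zhang (2021)]. For a bounded Lipschitz vector field $v$, with $\|\cdot\|_F$ the Frobenius norm,

$$E(Z'v-\operatorname{div}v)^2\le E\|v\|^2+E\|\nabla v\|_F^2.\tag{4.2}$$

THEOREM 7. *For any targets and weights, the following hold.*

(i) *$\bar\delta$ is minimax, with risk at most $p-E\,D\delta_*(\theta+\sqrt{1+t}\,Z)$.*

(ii) *$P(\bar X>x)\le21\log(p+1)/(tx)$ for all $x>0$. Hence, if $t\sqrt p/\log p\to\infty$, the ball of squared radius $c$ about $\bar\delta$ has coverage at least $1-\alpha-o(1)$, uniformly in $\theta$, $K$, the targets and the weights.*

(iii) *If all targets are points, the risk of $\bar\delta$ at the $k$th target is at most $2+tp+2\sqrt{p\log(e/w_k)}$.*

PROOF. Let $\bar Q(y)=E\|g(y+\sqrt t\zeta)\|^2$. Note that $\sqrt t\,\nabla\bar g(y)=E[g(y+\sqrt t\zeta)\zeta']$. By (2.1), Jensen's inequality and Bessel's inequality, respectively,

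$$\operatorname{div}\bar g\le-\bar Q,\qquad\|\bar g\|^2\le\bar Q,\qquad t\|\nabla\bar g\|_F^2\le\bar Q.\tag{4.3}$$

The risk reduction of $\bar\delta$ is $E(-2\operatorname{div}\bar g-\|\bar g\|^2)$. Since $D\delta_*=-2\operatorname{div}g-\|g\|^2\ge0$, part (i) follows.

For (ii) we may assume $x\ge1$. Put $T=Z'\bar g-\operatorname{div}\bar g$ and $\omega=(x+\bar Q)^{-1}$. By (4.3), $\bar X\le2T-\bar Q$. Hence $\bar X>x$ implies $\omega T>\frac12$.

The vector $\sqrt t\,\nabla\log(x+\bar Q)$ is the mean of $\zeta$ under the law with density

$$\frac{x+\|g(y+\sqrt t\zeta)\|^2}{x+\bar Q(y)}$$

relative to $N_p(0,I)$. This density is at most $p+1$. The relative entropy of any law with respect to $N_p(0,I)$ is at least half the squared norm of its mean. Therefore $\|\nabla\omega\|\le\Lambda\omega$, where $\Lambda^2=2\log(p+1)/t$.

Apply (4.2) to $v=\omega\bar g$, noting that $\omega T=Z'v-\operatorname{div}v+\bar g'\nabla\omega$. Using (4.3) and $\omega\bar Q^{1/2}\le1/(2\sqrt x)$, we get

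$$\{E(\omega T)^2\}^{1/2}\le\frac{1+t^{-1/2}+2\Lambda}{2\sqrt x}.$$

Chebyshev's inequality gives the stated bound. For the coverage, choose $x=o(\sqrt p)$ with $tx/\log p\to\infty$.

For (iii), place the $k$th target and $\theta$ at the origin. Put $a=p-2$, $\ell=\log(e/w_k)$ and

$$\psi(\sigma)=E\log m(\sigma Z),\qquad\psi_0(\sigma)=\tfrac a2E\log\{a/(e\sigma^2\|Z\|^2)\}.$$

We claim that $\psi_0-\ell\le\psi\le\psi_0$ for $\sigma\ge1$.

For the upper bound, each $m_j(y)$ is at most $(a/e)^{a/2}\|y-v_j\|^{-a}$, where $v_j$ is the $j$th target. The mean of $\|y-v_j\|^{-a}$ over the sphere $\|y\|=r$ is at most $r^{-a}$. Jensen's inequality on each sphere gives $\psi\le\psi_0$.

For the lower bound, use $m\ge w_km_k$. At $\|y\|^2=s$, the function $\log m_k$ falls short of $\frac a2\log(a/es)$ by

$$\tfrac a2\{s/a-1-\log(s/a)\}\,1\{s<a\}.$$

This is nonincreasing in $s$. At $s=\|Z\|^2$ its expectation is at most one, since $E\|Z\|^2=a+2$ and $E\log(a/\|Z\|^2)\le0$. The claim follows.

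By (2.1), $\psi(\sigma)+p\sigma^2/2$ is convex. So for $h>0$,

$$-\psi'(\sigma)\ge\frac{a\log(1+h/\sigma)-\ell}h-\frac{ph}2\ge\frac a\sigma-ph-\frac\ell h.$$

Take $h=\sqrt{\ell/p}$ and $\sigma^2=1+t$. By (4.3) and Stein's identity, the risk reduction is at least

$$-E\operatorname{div}\bar g=-\psi'(\sigma)/\sigma\ge\frac a{1+t}-2\sqrt{p\ell}.\qquad\square$$

For example, take $t=p^{-1/3}$ and equally weighted point targets with $\log K=o(p)$. Then $\bar\delta$ is exactly minimax, has risk $o(p)$ at every target, and centers a ball with asymptotically at least the nominal coverage.

The amount of smoothing required in (ii) is correct up to the logarithm.

THEOREM 8. *If $t\sqrt p\to0$, there are point targets and weights for which the ball of squared radius $c$ about $\bar\delta$ has, at some $\theta$, coverage at most $0.85+o(1)$.*

PROOF. Use the targets of Section 3.1 with $\tau_0=0$ and $\lambda=\frac34$. Choose $N$ so that also $t\log N\to0$; then $tp\tau^2\to0$. Condition on $Z$ and the targets, with $R=\sqrt p+O(1)$ and $\max_j|u_j|\le2\tau$. Let $Y^*=Y+\sqrt t\zeta$.

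The event $\|\zeta\|>2\sqrt p$ has exponentially small probability. It can be ignored because $\|g\|^2\le p$. Off that event, the segment from $Y$ to $Y^*$ stays at distance at least $d/2$ from every target. On the segment, $\|g_j\|=O(\tau\sqrt p)$ and $\nabla g_j$ has operator norm $O(\tau^2)$. Hence

$$\log\{m_j(Y^*)/m_j(Y)\}=\sqrt t\,\zeta'g_j(Y)+O(tp\tau^2),$$

which tends to zero in probability, uniformly in $j$.

By superharmonicity, the ratio $m_j(Y^*)/m_j(Y)$ has mean at most one. It therefore tends to one in $L^1$, uniformly in $j$. Thus

$$E\sum_j|\rho_j(Y^*)-\rho_j(Y)|\le2\sum_j\rho_j(Y)\,E\Big|\frac{m_j(Y^*)}{m_j(Y)}-1\Big|\to0.$$

Also, for all $j$, we have $Z'g_j(Y)=O(p\tau^2)$ and $\|g_j(Y^*)-g_j(Y)\|=O(\tau^2\sqrt{tp})$. It follows that $\|\bar g-g\|=o(\tau\sqrt p)$ and $Z'(\bar g-g)=o(p\tau^2)$.

So $\bar X/(p\tau^2)$ has the same limit as $X/(p\tau^2)$, and (3.3) applies. □

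**5. What is left open.** The results determine the critical order of $\log K$, and the first-order size of the largest loss for point targets. They do not determine the exact worst-case coverage. Corollary 3 and Theorem 6 show only that $\lim_{\alpha\downarrow0}\Gamma(\alpha)$ lies between $\frac12$ and $0.85$. We have not described the transition when $\log K$ is a fixed multiple of $\sqrt p$, nor closed the logarithmic gap between Theorems 7 and 8. Finally, our coverage guarantees carry errors which vanish as $p\to\infty$, and we make no claim of exact domination of the usual ball in a fixed dimension.
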